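# GAP PENALTIES FOR KL-REGULARIZED QUESTIONER–SOLVER GAMES CAN REQUIRE DOUBLY EXPONENTIAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel incentive learning trains a reward model above a KL-regularized questioner–solver game and replaces the equilibrium constraint by a Nikaido–Isoda gap with penalty weight $\lambda$. We ask how large $\lambda$ must be before the learned incentive is accurate. The answer depends on $\gamma=B^2/(\tau_Q\tau_S)$, where $B$ bounds the rewards and $\tau_Q,\tau_S$ are the regularization strengths. For every $\gamma>1$, we construct games with $\mathcal O(n)$ prompts and questions, two answers, and a unique equilibrium under every incentive. For all $\lambda$ between a polynomial in $n$ and $2^{3^n}$, every zero of the recently proposed BiGAP operator and every global minimizer of the penalized objective selects an incentive with constant regret. In these games, the gap controls the distance to equilibrium only with Hölder exponent $1/(2\cdot3^n)$. The threshold is sharp: the worst-case exponent is $1/2$ for $\gamma<1$ and $1/6$ for $\gamma=1$. Conversely, every regularized game with $N$ variable logits has finitely many equilibria and exponent at least $2^{-\mathcal O(N^2)}$. When the equilibria have corank at most one, the bound improves to $2^{-\mathcal O(N\log N)}$, which our examples match up to the logarithm. The lower bound concerns exact solutions of the penalized problem. We do not claim that the examples satisfy the weak Minty condition used to compute such solutions.

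## 1 INTRODUCTION

A language model can improve by solving questions written by another model, provided that the rewards make this practice useful. *Bilevel Incentive Learning for Language Model Self-Improvement without Human Labels* (Anonymous, 2027) proposes to learn those rewards. Its lower level (LL) is a general-sum game with Kullback–Leibler (KL) regularization, and its upper level (UL) measures the solver's task failure at equilibrium. Its method, BiGAP, penalizes the players' Nikaido–Isoda (NI) gaps. Under weak Minty and gradient-dominance assumptions, the exact-oracle method reaches a gap of order $\lambda^{-2}+T^{-1}$ after $T$ iterations.

**From a small gap to a good incentive.** The natural next step is a guarantee for the bilevel objective. With one follower or a regularized zero-sum pair, penalty analyses take this step through quadratic growth or related conditions on the gap (Shen & Chen, 2023; Shen et al., 2025; Zheng et al., 2026). Quadratic growth gives a penalty bias of order $1/\lambda$. One might expect the same in the general-sum game, where each player still has a smooth and unique best response.

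**Regularization as the source of degeneracy.** We show that this expectation fails by an exponential factor in the exponent. The unregularized game always has quadratic growth. Regularization allows a question to respond to a small perturbation by its cube root, and $n$ such questions can be connected in series. The task loss perturbs the first question by order $1/\lambda$, and the last then moves by order $\lambda^{-3^{-n}}$.

The main obstacle is that reference policies have full support. Every prompt reaches every question, so a large response late in the series contaminates the posteriors at earlier questions. We cancel this contamination exactly by pairing each prompt with a rare mirror prompt. The cancellation costs arbitrarily little feedback strength, so the construction works for every $\gamma>1$.

Our contributions are as follows:

- **A doubly exponential lower bound.** For every $\gamma>1$, there are instances of size $\mathcal O(n)$ on which both BiGAP and aggregate penalization select incentives with constant regret throughout $Cn^4\le\lambda\le2^{3^n}$ (Theorem 3.1).
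- **A sharp threshold.** The aggregate penalty has bias $\mathcal O(\lambda^{-1})$ for $\gamma<1$ and worst-case bias $\Theta(\lambda^{-1/5})$ for $\gamma=1$ (Theorem 4.1).
- **Guarantees for every finite game.** Using theorems of Ax and Gabrielov, we prove finiteness of the regularized equilibrium set and an error bound whose exponent depends only on size. For corank at most one, the logarithms of our upper and lower bounds differ by a factor $\mathcal O(\log N)$ (Theorem 4.2).

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 BILEVEL INCENTIVE DESIGN WITH GAP PENALTIES

### 2.1 Lower Level: The Regularized Game

Prompts $s$, questions $q$, and answers $a$ range over finite sets. A profile $y=(\pi,\sigma)$ generates $s\sim\nu$, $q\sim\pi(\cdot\mid s)$, and $a\sim\sigma(\cdot\mid q)$. The prior $\nu$ and reference policies $\pi^0,\sigma^0$ have full support. An incentive $x$ determines rewards with $|r_{x,Q}|,|r_{x,S}|\le B$. The players maximize

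$$J_Q=\mathbb E\Big[r_{x,Q}(s,q,a)-\tau_Q\log\frac{\pi(q\mid s)}{\pi^0(q\mid s)}\Big],\qquad J_S=\mathbb E\Big[r_{x,S}(s,q,a)-\tau_S\log\frac{\sigma(a\mid q)}{\sigma^0(a\mid q)}\Big].$$

Unless stated otherwise, $\tau_Q,\tau_S>0$. Set

$$\alpha=B/\tau_Q,\qquad \beta=B/\tau_S,\qquad \gamma=\alpha\beta .$$

Write $P(s,q)=\nu(s)\pi(q\mid s)$, with question marginal $d(q)$ and posterior $\mu_q(s)=P(s,q)/d(q)$. The best responses are

$$\pi^{\rm br}(q\mid s)\propto\pi^0(q\mid s)e^{\mathbb E_{a\sim\sigma_q}r_{x,Q}/\tau_Q},\qquad \sigma^{\rm br}(a\mid q)\propto\sigma^0(a\mid q)e^{\mathbb E_{s\sim\mu_q}r_{x,S}/\tau_S}.\tag{1}$$

The gains from switching to them are

$$\delta_Q=\tau_Q\sum_s\nu(s)\,\mathrm{KL}(\pi_s\|\pi_s^{\rm br}),\qquad \delta_S=\tau_S\sum_{q:\,d(q)>0}d(q)\,\mathrm{KL}(\sigma_q\|\sigma_q^{\rm br}).\tag{2}$$

The NI gap $\delta=\delta_Q+\delta_S$ vanishes exactly on the equilibrium set $\mathcal N(x)$, which is nonempty by Brouwer's theorem.

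**Order.** The *order* of the game at $x$ is the infimum of all $M\ge1$ for which some constant $C$ gives

$$\operatorname{dist}(y,\mathcal N(x))\le C\,\delta(x,y)^{1/(2M)}\qquad\text{for every }y.\tag{3}$$

Quadratic growth is the case $M=1$.

**Size and corank.** Call $(s,q)$ *responsive* if $r_{x,Q}(s,q,a)$ is not constant in $(x,a)$. The *size* $N$ is the number of responsive pairs plus $|\mathcal Q|(|\mathcal A|-1)$, where $\mathcal Q,\mathcal A$ are the question and answer sets. It counts the logits allowed to vary in equation 1. The *corank* of an equilibrium is $\dim\ker(I-\mathsf J)$, where $\mathsf J$ is the Jacobian of the best-response map there.

### 2.2 Upper Level: Regret and Penalty Bias

Given target questions $\mathcal D_{\rm UL}$ and an acceptance rule $v$, the task loss is $f(y)=\mathbb E_{q\sim\mathcal D_{\rm UL},a\sim\sigma_q}[1-v(q,a)]$. Define

$$\Phi(x)=\min_{y\in\mathcal N(x)}f(y),\qquad \Phi^\star=\inf_x\Phi(x).$$

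The *regret* of $x$ is $\Phi(x)-\Phi^\star$. The aggregate penalty and the BiGAP operator are

$$\mathcal L_\lambda=f+\lambda\delta,\qquad \mathcal H_\lambda=\big(\nabla_x(f+\lambda\delta),\ \nabla_\pi(f+\lambda\delta_Q),\ \nabla_\sigma(f+\lambda\delta_S)\big).$$

Policy derivatives are taken along the simplices at interior profiles. The *penalty bias* is $b(\lambda)=\Phi^\star-\inf\mathcal L_\lambda\ge0$.

## 3 A LOWER BOUND ON THE PENALTY WEIGHT

### 3.1 Main Result

**Theorem 3.1** (Slowly vanishing regret)**.** *Fix $B,\tau_Q,\tau_S$ with $\gamma>1$. There are $c,C>0$, depending only on these parameters, such that for every $n\ge3$ some instance has $4n$ prompts, $n+2$ questions, two answers, size $N=5n+2$, and the following properties. The incentive is a scalar, the rewards are affine in $(\cos x,\sin x)$, and $M=3^n$.*

*(a) For every $x$, the equilibrium is unique and has corank one, and the game has order exactly $M$.*

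*(b) For every $\lambda\ge1$, the operator $\mathcal H_\lambda$ has a zero. Every zero satisfies*
$$\delta\le Cn/\lambda^2\qquad\text{and}\qquad \Phi(x)-\Phi^\star\ge c\,\lambda^{-2/M}.$$

*(c) For every $\lambda\ge1$, $b(\lambda)\ge c\,\lambda^{-1/(M-1)}$. If $\lambda\ge Cn^4$, every global minimizer of $\mathcal L_\lambda$ satisfies*
$$\Phi(x)-\Phi^\star\ge c\,\lambda^{-2/(M-1)}.$$

*In particular, both methods have regret at least $c/8$ whenever $Cn^4\le\lambda\le2^{3^n}$.*

Part (b) agrees with the $\mathcal O(\lambda^{-2})$ gap bound of Anonymous (2027). It shows that a doubly exponentially small gap can coexist with constant regret.

### 3.2 The Construction

Choose $\eta\in(0,1/2]$ small enough that $A+A'\le\gamma$, where

$$A=1+2\eta^2,\qquad A'=(5\eta+\eta^3)/2 .$$

This is the only use of $\gamma>1$. Set $\omega=\eta^2$, $\rho=\eta/(1+\eta)$, and $w=(A+A')/\gamma\le1$.

**Questions and answers.** Questions $1,\dots,n$ form a chain, question $n+1$ is the readout, and question $0$ is idle. Answers are $\pm1$, with uniform reference. Write $m_i$ for the mean answer to question $i$.

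**Prompts.** Each $j\in[n]$ and $e\in\{\pm1\}$ indexes a *main* prompt of prior $1/Z$ and a *mirror* prompt of prior $\omega/Z$, where $Z=2n(1+\omega)$.

**Reference policy.** Define positive weights $k_{ji}$ for $j\in[n]$ and $i\in[n+1]\setminus\{j\}$. Set $k_{j,j+1}=1/4$. For each $i$, make the remaining weights equal and choose them so that $\sum_jk_{ji}=1/2$. Then $\sum_ik_{ji}\le\frac14+\frac14+\frac14+\frac18<1$. The reference probabilities and questioner rewards are:

| Prompt | $\pi^0(j\mid s)$ | $\pi^0(i\mid s)$ for $i\notin\{0,j\}$ | $r_Q(s,j,a)$ |
|---|---|---|---|
| main $(j,e)$ | $\rho$ | $(1-\rho)\,\omega k_{ji}$ | $Bea$ |
| mirror $(j,e)$ | $1-\rho$ | $\rho\,k_{ji}$ | $-Bea$ |

The remaining positive probability goes to question $0$. All other questioner rewards vanish.

**Solver rewards.** Let $r_{x,S}(s,i,a)=Ba\,\zeta(s,i)$. For a chain question $i$, set $\zeta(s,i)=ew$ when $s$ is main $(i,e)$, set $\zeta(s,i)=e$ when $s$ is mirror $(i-1,e)$, and set it to zero otherwise. Put $\zeta(s,0)=0$. At the readout, put

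$$\zeta(s,n+1)=\begin{cases}(\cos x+e\sin x)/2,&s\text{ is mirror }(n,e),\\ (\cos x)/2,&\text{otherwise.}\end{cases}$$

**Targets.** The targets are questions $1$ and $n+1$, and answer $+1$ is accepted. Thus $f=\frac12-\frac14(m_1+m_{n+1})$.

### 3.3 Exact Responses

Define

$$p_\pm(m)=\frac{\eta e^{\pm\alpha m}}{1+\eta e^{\pm\alpha m}},\qquad V=p_+-p_-,\qquad D=(1-\omega)(p_++p_-)+3\omega,$$

$$S=\beta wV/D,\qquad \Psi(m)=D(m)\big(\operatorname{artanh}m-S(m)\big).$$

None of these functions depends on $n$.

**Lemma 3.2** (One-way coupling)**.** *Suppose the questioner best responds. Then $d(i)=D(m_i)/Z$ for $i\in[n]$ and $d(n+1)=\omega/Z$. The solver's best response at question $i$ has mean $\tanh\theta_i$, where $\theta_0=0$, $\theta_1=S(m_1)$, and*

$$\theta_i=S(m_i)+\frac{\beta\omega V(m_{i-1})}{4D(m_i)}\quad(2\le i\le n),\qquad \theta_{n+1}=\frac\beta2\Big(\cos x+\frac{V(m_n)}4\sin x\Big).\tag{4}$$

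**Lemma 3.3** (Cubic response)**.** *The functions $V,S,\Psi$ are odd, and $S'(0)=1$. There are $c,C>0$ such that, for $0\le m<1$,*

$$cm\le V(m)\le Cm,\qquad 0\le S(m)\le m,\qquad \Psi(m)\ge cm^3.$$

*Moreover, $\Psi(m)\le Cm^3$ on $[0,1/2]$, and $\Psi(m)\to\infty$ as $m\to1$.*

### 3.4 Relation to the BiGAP Assumptions

**Parameterization.** Parameterize each logit relative to the reference as $(\alpha+\beta+1)\tanh(\cdot)$. This is a smooth submersion with a probability floor, and its image contains all best responses. The instance then satisfies Assumption D.2 of Anonymous (2027). Strong convexity in each player's own policy gives gradient dominance on bounded parameter sets. Every parameter-space zero of $\mathcal H_\lambda$ is a policy-space zero, so the bounds in part (b) apply. We do not claim their weak Minty Assumption D.7.

**Gated rewards.** The solver reward can be made nonnegative and zero on rejected answers. Replace it by $2B(1+\zeta)\mathbf 1\{a=+1\}$ and give answer $+1$ reference odds $e^{-2\beta}$. This enlarges the reward bound but leaves equations 1 and 2 unchanged.

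## 4 ACCURACY GUARANTEES FOR GAP PENALTIES

### 4.1 At and Below the Threshold

**Theorem 4.1** (Strong regularization)**.** *Let $\gamma\le1$, and put $M=1$ if $\gamma<1$ and $M=3$ if $\gamma=1$. Every incentive induces a unique equilibrium, and equation 3 holds with a constant independent of $x$. The bias and the regret of any global minimizer of $\mathcal L_\lambda$ are $\mathcal O(\lambda^{-1/(2M-1)})$. At $\gamma=1$, a game with two prompts, two questions, and two answers has order $3$ and bias $\Theta(\lambda^{-1/5})$.*

Thus the hypothesis $\gamma>1$ in Theorem 3.1 cannot be weakened.

### 4.2 Arbitrary Regularization

Above the threshold, the order can be exponential, but it is always bounded in terms of size.

**Theorem 4.2** (Finiteness and universal exponents)**.** *Consider an instance of size $N\ge2$ with any $\tau_Q,\tau_S>0$.*

*(a) For every $x$, the set $\mathcal N(x)$ is finite, and the game has order $2^{\mathcal O(N^2)}$.*

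*(b) If every equilibrium at $x$ has corank at most one, the order is $2^{\mathcal O(N\log N)}$.*

*(c) If $x\in\mathbb R^k$ and the rewards are affine in $(\cos x_j,\sin x_j)_{j\le k}$, then $b(\lambda)=\mathcal O(\lambda^{-1/L})$ for some $L\le2^{\mathcal O((N+k)^2)}$.*

*The constants in the exponents are absolute. Multiplicative constants may depend on the instance.*

For each fixed $\gamma>1$, the largest order among games of size at most $N$ and corank at most one therefore lies between $2^{\Omega(N)}$ and $2^{\mathcal O(N\log N)}$. For comparison, we record a consequence of classical polyhedral error bounds.

**Proposition 4.3** (No regularization)**.** *If $\tau_Q=\tau_S=0$, every game has order $1$, with $\delta$ defined as the sum of the unilateral gains.*

| Regime | Worst-case order |
|---|---|
| $\gamma<1$ | $1$ |
| $\gamma=1$ | $3$ |
| $1<\gamma<\infty$, corank at most one | between $2^{\Omega(N)}$ and $2^{\mathcal O(N\log N)}$ |
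| $1<\gamma<\infty$, any corank | between $2^{\Omega(N)}$ and $2^{\mathcal O(N^2)}$ |
| no regularization | $1$ |

## 5 CONCLUSION

Once $B^2>\tau_Q\tau_S$, smooth best responses and a unique equilibrium do not prevent a gap penalty from needing doubly exponential weight. Our instances are tuned worst cases and do not describe typical training runs. Two questions remain open: whether the general order bound can be reduced to $2^{\mathcal O(N\log N)}$, and whether a weak Minty condition forces a much smaller order.

## A RELATED WORK

**Penalty methods.** Shen & Chen (2023) relate penalized and bilevel solutions under LL error bounds. Shen et al. (2025) and Zheng et al. (2026) treat reinforcement learning and zero-sum followers. Luo et al. (1996) obtain exact penalties for subanalytic equilibrium constraints from Hölder error bounds, and Hori et al. (2026) assume such a bound for an NI penalty. We quantify the exponent for the general-sum model of Anonymous (2027), from which we take the formulation and the operator.

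**Approximate versus exact equilibria.** The closest lower bound is due to Etessami & Yannakakis (2010). In unregularized games with three or more players, they show that a doubly exponentially accurate equilibrium can be far from every exact one. Our examples have two players and fixed positive regularization, and the error reaches the learned incentive. Chains of powers are a classical source of exponential Łojasiewicz exponents (see Kollár, 1999). The cubic response of a single question is the familiar critical behavior of mean-field binary choice (Brock & Durlauf, 2001). The new construction couples such responses exactly, under full support, for every $\gamma>1$.

**Logit equilibria.** The LL equilibria are agent logit equilibria of a signaling game (McKelvey & Palfrey, 1998). Wang (2026) studies spectral thresholds for logit fixed points. McKelvey & Palfrey (1995) establish finiteness for generic normal-form games and rationality parameters. Lemma B.5 removes genericity by a direct application of Ax's theorem. The exponents in Theorem 4.2 come from Gabrielov's estimates.

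## B THEORETICAL DETAILS AND PROOFS

### B.1 Cited Results and Logit Coordinates

We use Pinsker's inequality with Kullback's refinement: $\mathrm{KL}(p\|p')\ge v^2/2+v^4/36$, where $v=\|p-p'\|_1$. The next three results are needed only for Theorem 4.2.

**Theorem B.1** (Ax, 1971)**.** *If $h_1,\dots,h_r\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$ and $r\ge1$, then $\mathbb C(h_1,\dots,h_r,e^{h_1},\dots,e^{h_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

**Theorem B.2** (Gabrielov, 1995; see Gabrielov & Vorobjov, 2004)**.** *Let $E:\mathbb R^l\to\mathbb R$ be a real polynomial of degree at most $p\ge2$ in $z_1,\dots,z_l,e^{z_1},\dots,e^{z_r}$, with nonempty zero set. On each compact set, $|E(z)|\ge c\operatorname{dist}(z,E^{-1}(0))^L$ for some $c>0$ and $L\le2^{\mathcal O(r^2)}(lp)^{\mathcal O(l+r)}$.*

**Theorem B.3** (Gabrielov, 1999)**.** *Let $\xi$ be a polynomial vector field on $\mathbb C^l$ of degree at most $g\ge1$, nonzero at $z$. Suppose a polynomial of degree at most $p$, with $p\ge l-1$, is not identically zero on the trajectory through $z$. Its vanishing order there is at most $2^{2l-1}\sum_{i=1}^l[p+(i-1)(g-1)]^{2l}$.*

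Let $u\in\mathbb R^N$ collect the questioner's logits at responsive pairs and the solver's logits relative to one fixed answer. Hold the other questioner logits at their constant values $r_Q/\tau_Q$. Tilting the references by these logits gives a profile $y(u)$, which is Lipschitz in $u$.

The best-response logits at $y(u)$ form a rational function $R(e^u)$, bounded on the positive orthant. Equilibria correspond bijectively to solutions of

$$u=R(e^u).\tag{5}$$

Each probability is a ratio of affine functions of $e^u$, and at most $N$ prompts have a nonconstant normalizer. Hence $R_i=G_i/K_i$, where $G_i,K_i$ are polynomials of degree at most $N$ and $K_i>0$ on the positive orthant.

The corank of an equilibrium equals the corank of equation 5. Indeed, the two fixed-point maps are opposite compositions of the same maps, so their Jacobians have eigenspaces of equal dimension at eigenvalue one.

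**Lemma B.4** (From gap to residual)**.** *For every profile $y$, there is $u$ with*

$$\|u\|\le C,\qquad \|y-y(u)\|+\|u-R(e^u)\|\le C\sqrt\delta .$$

*The constant depends on the rewards only through $B$.*

*Proof.* It suffices to consider small $\delta$. Pinsker's inequality gives $\|\pi-\pi^{\rm br}\|\le C\sqrt\delta$. Best responses have a uniform probability floor, so every $d(q)$ is bounded below. Pinsker's inequality then gives $\|\sigma-\sigma^{\rm br}\|\le C\sqrt\delta$. Take $u$ to be the best-response logits at $y$. These logits are bounded and Lipschitz in the profile on the region where $d$ is bounded below, which gives the residual estimate. □

### B.2 Proofs for the Construction

In this subsection, constants depend only on $B,\tau_Q,\tau_S$ unless stated otherwise.

*Proof of Lemma 3.2.* By equation 1, main prompt $(j,e)$ asks question $j$ with probability $p_e(m_j)$. Its mirror asks it with probability $1-p_e(m_j)$. Conditional on asking another question, both follow their references. After multiplication by $Z$, their combined mass at $i\notin\{0,j\}$ is

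$$(1-p_e)\,\omega k_{ji}+\omega\,p_ek_{ji}=\omega k_{ji}.$$

This is independent of $m_j$. Summing over $e$ and $j\ne i$ gives $\omega$. A chain question also receives mass $p_++p_-+\omega(2-p_+-p_-)$ from its own prompts, for a total of $D(m_i)$.

The $\zeta$-weighted mass at a chain question is $wV(m_i)+\omega V(m_{i-1})/4$, with the second term absent for $i=1$. At the readout, it is $\frac\omega2(\cos x+V(m_n)\sin x/4)$. Dividing by the total mass and multiplying by $\beta$ gives equation 4. □

*Proof of Lemma 3.3.* Put $\Delta=1+2\eta\cosh(\alpha m)+\eta^2$. Direct substitution gives

$$V=\frac{2\eta\sinh(\alpha m)}\Delta,\qquad D=\frac{2\eta(A\cosh(\alpha m)+A')}\Delta,\qquad S=\frac{(A+A')\sinh(\alpha m)}{\alpha(A\cosh(\alpha m)+A')}.$$

These formulas give oddness, $S'(0)=1$, and the bounds on $V$. Since $A'\le2A$, comparison of Taylor coefficients gives

$$(A+A')\frac{\sinh t}{t}\le A\cosh t+A'.$$

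Thus $0\le S(m)\le m$. As $D\ge3\omega$, we obtain $\Psi(m)\ge3\omega(\operatorname{artanh}m-m)\ge\omega m^3$, and $\Psi$ diverges at $1$. Finally, $\Psi$ is odd and analytic with $\Psi'(0)=0$, which gives its upper bound. □

*Proof of Theorem 3.1.* The KL divergence between laws on $\{\pm1\}$ with means $m$ and $\tanh\theta$ satisfies

$$\partial_m\mathrm{KL}=\operatorname{artanh}m-\theta,\qquad \partial_\theta\mathrm{KL}=\tanh\theta-m,$$

$$\tfrac12(m-\tanh\theta)^2\le\mathrm{KL}\le\tfrac12(\operatorname{artanh}m-\theta)^2.\tag{6}$$

**Step 1: The equilibrium.** By Lemma 3.2, an equilibrium satisfies $\Psi(m_1)=0$ and

$$\Psi(m_i)=\tfrac14\beta\omega V(m_{i-1}),\qquad 2\le i\le n.\tag{7}$$

Lemma 3.3 forces $m_1=\dots=m_n=0$. Then $m_0=0$ and $m_{n+1}=\tanh(\frac\beta2\cos x)$, and the questioner's policy is determined. The equilibrium is therefore unique, and

$$\Phi(x)-\Phi^\star=\tfrac14\big[\tanh\tfrac\beta2-\tanh(\tfrac\beta2\cos x)\big]\ge c\sin^2x.\tag{8}$$

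A fixed vector of the linearized best-response map is determined by its solver components $\dot m$. Since $S'(0)=1$ and $V'(0)>0$, equation 4 forces $\dot m_0=\dots=\dot m_{n-1}=0$. It leaves $\dot m_n$ free and determines $\dot m_{n+1}$. The corank is one.

**Step 2: Distant profiles with a small gap.** By Lemma 3.3 and the intermediate value theorem, there is a constant $K\ge2$ with the following property. For every $m\in(0,1/K]$, some $m'\in(0,K^2m^3]$ satisfies $\beta\omega V(m')/4=\Psi(m)$.

Given $t\in(0,1]$, set $m_n=t/K$ and solve equation 7 backward. Since $Km_{i-1}\le(Km_i)^3$, we get $0<m_1\le t^{M/3}$. Let the questioner best respond, and let the solver best respond at questions $0$ and $n+1$. Only question $1$ contributes to the gap, so equation 6 gives

$$\delta\le C\Psi(m_1)^2\le C_1t^{2M}.\tag{9}$$

The distance to equilibrium is at least $ct$. Hence the order is at least $M$ for every $x$.

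**Step 3: Arbitrary profiles.** Put $\varepsilon=n\sqrt\delta$ and define $\theta_i$ from the solver's means as in Lemma 3.2. We claim that

$$|m_i-\tanh\theta_i|\le C\varepsilon,\qquad 1\le i\le n+1.\tag{10}$$

This is immediate unless $\varepsilon$ is smaller than a constant. In that case, $\|P-\nu\pi^{\rm br}\|_1\le C\sqrt\delta$, while $\nu\pi^{\rm br}$ gives each of these questions mass at least $\omega/Z\ge c/n$. Thus $d(i)\ge c/(2n)$, and the two posteriors differ by at most $C\varepsilon$. Equations 2 and 6 now give the claim.

For $2\le i\le n$, Lemma 3.3 gives $|\theta_i|\le|m_i|+C|m_{i-1}|$, and $|\theta_1|\le|m_1|$. Since $m-\tanh m\ge cm^3$ on $[0,1]$,

$$|m_1|^3\le C\varepsilon,\qquad |m_i|^3\le C(|m_{i-1}|+\varepsilon).\tag{11}$$

Hence every chain mean is $\mathcal O(\delta^{1/(2M)})$, with a constant that may depend on $n$. The remaining components of the profile are within $\mathcal O(\sqrt\delta)$ of Lipschitz functions of these means. This proves part (a).

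**Step 4: Zeros of the BiGAP operator.** The loss $f$ is independent of $\pi$, and $\delta_Q$ is strictly convex in $\pi$. The questioner block therefore vanishes exactly at its best response. The solver block then says

$$\tau_Sd(i)(\operatorname{artanh}m_i-\theta_i)=\frac{\mathbf 1\{i\in\{1,n+1\}\}}{4\lambda}.\tag{12}$$

On the chain, this is equation 7 together with $\Psi(m_1)=Z/(4\tau_S\lambda)$.

The incentive affects only the readout. Equation 12 gives $m_{n+1}\ne\tanh\theta_{n+1}$, so the incentive block vanishes exactly when $\partial_x\theta_{n+1}=0$. Equivalently,

$$\tan x=V(m_n)/4.\tag{13}$$

Since $\Psi$ maps $[0,1)$ onto $[0,\infty)$, these equations can be solved successively. Thus a zero exists. Equations 6 and 12 bound the gap at every zero by $Cn/\lambda^2$.

By Lemma 3.3, all chain means at a zero are positive. Separating the cases $m_i\le1/2$ and $m_i>1/2$ gives a constant $c_0\in(0,1/2]$ such that

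$$m_1\ge c_0\lambda^{-1/3},\qquad m_i\ge c_0m_{i-1}^{1/3}.$$

Therefore $m_n\ge c_0^{3/2}\lambda^{-1/M}$. Equations 8 and 13 prove part (b).

**Step 5: The aggregate penalty.** In the profile of Step 2, choose $x=\arctan h$ with $h=V(m_n)/4\ge ct$. Then $\theta_{n+1}=\frac\beta2\sqrt{1+h^2}$ and $m_1>0$, so $f\le\Phi^\star-c_1t^2$. We may assume $c_1\le C_1$. Choosing $t^{2M-2}=c_1/(2C_1\lambda)$ in equation 9 yields

$$\min\mathcal L_\lambda\le\Phi^\star-\tfrac12c_1t^2\le\Phi^\star-c_2\lambda^{-1/(M-1)}.\tag{14}$$

The minimum exists by continuity, periodicity in $x$, and compactness of the policy space.

For an arbitrary point, equations 4, 10, and 11 give $f\ge\Phi^\star-C|\sin x|-C\varepsilon^{1/3}$. Adding $\lambda\delta=\lambda\varepsilon^2/n^2$ and minimizing over $\varepsilon$ gives

$$\mathcal L_\lambda\ge\Phi^\star-C|\sin x|-C(n^2/\lambda)^{1/5}.$$

If $\lambda\ge C_0n^4$, the last term has magnitude at most $C(C_0\lambda)^{-1/10}$. Since $M-1>10$, a sufficiently large $C_0$ makes this at most $\frac12c_2\lambda^{-1/(M-1)}$. Equation 14 then forces $|\sin x|\ge c\lambda^{-1/(M-1)}$ at every global minimizer. Equation 8 proves part (c). □

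### B.3 Proof of Theorem 4.1

Fix an equilibrium and mark its quantities with a star. Take $u$ from Lemma B.4, and let $P,d,\mu$ refer to $y(u)$. Define

$$v_q=\|\mu_q-\mu_q^\star\|_1,\qquad \bar d_q=\frac{d(q)+d^\star(q)}2,\qquad X=\sum_q\bar d_qv_q^2,\qquad J=\sum_{s,q}(P-P^\star)\log\frac P{P^\star}.$$

The KL chain rule, Kullback's inequality, and Jensen's inequality give

$$J\ge\sum_q\big[d(q)\mathrm{KL}(\mu_q\|\mu_q^\star)+d^\star(q)\mathrm{KL}(\mu_q^\star\|\mu_q)\big]\ge X+\frac{X^2}{18}.\tag{15}$$

Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Thus the solver's policy at $q$ differs from equilibrium by at most $\beta v_q+C\sqrt\delta$ in $\ell_1$. Each questioner logit at $q$ then differs from equilibrium by at most $\gamma v_q+C\sqrt\delta$. The normalizers cancel in $J$ because both laws have prompt marginal $\nu$. With $\Delta_q=\sum_s|P(s,q)-P^\star(s,q)|$, we obtain

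$$J\le\sum_q\Delta_q(\gamma v_q+C\sqrt\delta).$$

The inequality $(p-p')\log(p/p')\ge2(p-p')^2/(p+p')$ and Cauchy–Schwarz give $\sum_q\Delta_q^2/\bar d_q\le J$. Applying Cauchy–Schwarz again,

$$\sqrt J\le\gamma\sqrt X+C\sqrt\delta.\tag{16}$$

If $\gamma<1$, equations 15 and 16 give $\sqrt J\le C\sqrt\delta/(1-\gamma)$. If $\gamma=1$, they give $X^{3/2}\le C\sqrt\delta$ because $X\le4$, and hence $\sqrt J\le C\delta^{1/6}$. In both cases, $\|y-y^\star\|\le C(\sqrt J+\sqrt\delta)$ proves equation 3 uniformly in $x$. Taking $\delta=0$ proves uniqueness.

Since $f$ is Lipschitz,

$$\mathcal L_\lambda(x,y)\ge\Phi(x)-C\delta^{1/(2M)}+\lambda\delta\ge\Phi(x)-C'\lambda^{-1/(2M-1)}.$$

Together with $\inf\mathcal L_\lambda\le\Phi^\star$, this bounds the bias and the regret.

For sharpness, take $s,q,a\in\{\pm1\}$ with uniform prior and references, and let $r_Q=r_S=Bsqa$. Let the solver have mean $m$ at both questions, and let the questioner best respond. The solver's best response has mean $\tanh(\beta\tanh\alpha m)$. When $\alpha\beta=1$, equation 6 gives $\delta=\mathcal O(m^6)$, while the unique equilibrium has $m=0$. Thus the order is $3$. With both questions as targets and $+1$ accepted, $f=(1-m)/2$. Choosing $m=c\lambda^{-1/5}$ gives bias $\Omega(\lambda^{-1/5})$. □

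### B.4 Proofs for Arbitrary Regularization

**Lemma B.5** (Finiteness)**.** *If a real rational map $R$ is regular and bounded on the positive orthant, then $u=R(e^u)$ has finitely many real solutions. In particular, every finite normal-form game has finitely many logit equilibria at each positive temperature.*

*Proof.* The solution set is compact and real analytic. If it is infinite, the curve selection lemma gives a nonconstant analytic arc $u(t)$ of solutions. Let $h_1,\dots,h_r$ be a basis of the $\mathbb Q$-span of the series $u_i(t)-u_i(0)$. Then $r\ge1$.

Every $e^{u_i(t)}$ is algebraic over $\mathbb C(e^{h_1},\dots,e^{h_r})$. By $u=R(e^u)$, so is every $u_i(t)$, and hence every $h_j$. The field in Theorem B.1 therefore has transcendence degree at most $r$, a contradiction.

In a normal-form game, expected payoffs are bounded rational functions of the exponentiated logits, so the same conclusion applies. □

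*Proof of Theorem 4.2.* Finiteness follows from Lemma B.5. Define $E_i(u,Y)=u_iK_i(Y)-G_i(Y)$.

**Parts (a) and (c).** Replace $\cos x_j,\sin x_j$ by variables $\mathsf c_j,\mathsf s_j$. The polynomials $G_i$ are affine in these variables, so $\deg E_i\le N+1$. Set

$$E=\sum_{i=1}^NE_i(u,e^u)^2+\sum_{j=1}^k(\mathsf c_j^2+\mathsf s_j^2-1)^2 .$$

The zeros of $E$ represent exactly the feasible incentive–equilibrium pairs. For any $(x,y)$, Lemma B.4 supplies a point in a fixed compact set where $E\le C\delta$. By Theorem B.2, there is a feasible $(x',y')$ with

$$\|y-y'\|\le C\delta^{1/L},\qquad 2\le L\le2^{\mathcal O((N+k)^2)}.$$

Freezing $x$ and taking $k=0$ proves part (a). In general, $\mathcal L_\lambda\ge\Phi^\star-C\delta^{1/L}+\lambda\delta$. Minimizing over $\delta$ gives $b(\lambda)=\mathcal O(\lambda^{-1/(L-1)})$, which proves part (c).

**Part (b).** Put $F(u)=u-R(e^u)$ and fix a zero $u^\star$. At corank zero, $\|F(u)\|\ge c\|u-u^\star\|$ locally.

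At corank one, reorder the equations so that $F_1,\dots,F_{N-1}$ have independent gradients. They define a smooth analytic curve $\Gamma$. By finiteness, $F_N$ has finite vanishing order $\ell$ on $\Gamma$. In local coordinates $(F_1,\dots,F_{N-1},t)$,

$$F_N=t^\ell h(t)+\mathcal O\big(\|(F_1,\dots,F_{N-1})\|\big),\qquad h(0)\ne0.$$

Thus $\|F(u)\|\ge c\|u-u^\star\|^\ell$ near $u^\star$.

To bound $\ell$, define $\mathsf D_j=\partial_{u_j}+Y_j\partial_{Y_j}$. Let $C_j$ be the signed maximal minors of $(\mathsf D_jE_i)_{i<N,\,j\le N}$, and set $\xi=\sum_jC_j\mathsf D_j$. This is a polynomial vector field on $\mathbb C^{2N}$ of degree at most $N^2$. It is nonzero at $(u^\star,e^{u^\star})$, where $\mathsf D_jE_i=K_i\partial_jF_i$. It preserves the graph $Y=e^u$ and annihilates $E_1,\dots,E_{N-1}$. Its trajectory is therefore the lift of the complexified curve $\Gamma$, on which $E_N$ has order $\ell$.

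Theorem B.3 with $l=p=2N$ and $g=N^2$ gives $\ell\le2^{\mathcal O(N\log N)}$. Taking the largest $\ell$ over the finitely many equilibria and using compactness and Lemma B.4 proves equation 3 with that order. □

*Proof of Proposition 4.3.* Put $U(s,q)=\sum_a\sigma(a\mid q)r_Q$ and $W(q,a)=\sum_sP(s,q)r_S$. The shortfalls

$$g_Q(s,q)=\max_{q'}U(s,q')-U(s,q),\qquad g_S(q,a)=\max_{a'}W(q,a')-W(q,a)$$

are nonnegative and piecewise affine in the profile, and $\delta=\sum\nu\pi g_Q+\sum\sigma g_S$. Hence

$$h=\sum_{s,q}\min\{\pi,g_Q\}+\sum_{q,a}\min\{\sigma,g_S\}$$

is piecewise affine, vanishes exactly at equilibria, and satisfies $h\le C\sqrt\delta$. On each polyhedral piece containing a zero, Hoffman's (1952) bound gives $\operatorname{dist}(y,\mathcal N)\le Ch(y)$. On the other pieces, $h$ has a positive minimum. Thus equation 3 holds with $M=1$. □
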